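# Run Low, Then Recharge: Logarithmic Return Levels and Threshold Policies in a Fluid Model of Robotaxi Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afèche, Benjaafar, and Zhao (2026) showed that optimal return-to-depot decisions in a robotaxi fleet are governed by location-specific battery thresholds. Their theorem does not bound these thresholds. We give a sharp quantitative version in the same stationary fluid model, which has one depot, affine charging times, and a battery that lasts for $K$ tasks. For a fixed network, every optimal solution makes all but an exponentially small fraction of its returns within the lowest $O(\log K)$ battery levels, uniformly in demand rates, fares, and fleet size. At a location that receives trips from every origin, no return occurs above this range. The logarithm is necessary, and the exceptional fraction cannot be removed in general. We also bound the profit loss of policies that use the battery level only to decide when to return. The best such policy loses $O(1/K)$ in general, and $O(\log K/K^2)$ when all destination probabilities are positive. Both rates are tight.

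## 1. Introduction

An electric robotaxi that ends a trip near its depot presents the operator with a choice. Recharging now takes advantage of a short drive. Staying in service spreads the fixed cost of a depot visit over more trips, but the next passengers may carry the vehicle far away just as its battery runs out.

Afèche, Benjaafar, and Zhao (2026), henceforth ABZ, study this choice in a fluid model that tracks location and state of charge (SoC). Their Theorem 1 gives each location a threshold above which no vehicle returns to the depot (RTD). Under strict complementary slackness, some vehicles return at every level up to the threshold. Their Theorem 2 excludes repositioning below it.

These results leave two questions open. First, how high can the thresholds be? The theorem allows any value in the battery range, so it does not rule out a fleet that routinely recharges nearly full vehicles. Second, how much profit do thresholds secure on their own? ABZ test threshold-based heuristics numerically and ask when such heuristics have provable guarantees. We address both questions in their base model.

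### 1.1. Main Results and Contributions

Let $K$ be the number of battery levels, with one level used per task.

**Structure of optimal RTD.** Theorem 1 strengthens the threshold theorem of ABZ in three ways.

- Some optimal solution recalls *every* vehicle below the threshold and none above it. Strict complementary slackness is not needed.
- In every optimal solution, at most a fraction $e^{-\eta K}$ of returns occurs above level $C\ln K$. The constants depend on the network, but not on demand rates, fares, or fleet size.
- At a location that receives trips from every origin, no return occurs above an explicit logarithmic level.

Proposition 1 shows that the logarithm cannot be improved and that the exceptional fraction can be positive.

**Value of thresholds.** A *threshold-only* policy uses SoC only to decide whether a vehicle returns. Theorem 2 constructs such a policy with additive loss $O(1/K)$ on any fixed instance, and with loss $O(\log K/K^2)$ if all destination probabilities are positive. Proposition 2 gives matching lower bounds. It also shows that policies without early RTD can lose $\Omega(1/K)$ even when all destination probabilities are positive.

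**Source of the logarithm.** If the operator can select requests by destination, no vehicle returns with $n$ or more levels left, where $n$ is the number of locations (Proposition 3). The logarithmic reserve is therefore due to random destinations.

### 1.2. Related Work

**Electric fleet operations.** Braverman et al. (2019) justify fluid programs for empty-vehicle routing without batteries. He et al. (2021) and Varma et al. (2023) combine charging infrastructure planning with fleet operations. The closest paper is ABZ. We use their model and their dynamic programming form of the dual. Our proof of Theorem 1(i) adapts an exchange argument that they give for destination-dependent fulfillment. To our knowledge, the bounds on return levels and on threshold-only policies are new.

**Value iteration.** The dual values satisfy an undiscounted Bellman recursion. Schweitzer and Federgruen (1979) prove geometric convergence of such recursions, when they converge, for fixed rewards. Here the rewards contain dual prices that change with $K$, so we need estimates that are uniform in those prices. Lemma 2 supplies one.

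**Stopping rules of barrier type.** Since SoC falls by one per task, RTD thresholds form a barrier in the sense of Root (1969). Barrier rules for Markov processes were developed by Dinges (1974) and Rost (1976); see also Gassiat et al. (2021). The recursion in Lemma 3 is a finite-state form of this classical construction. Our contribution there is to show that a few additional depot visits make it terminate within the battery range.

## 2. Model and Problem Formulation

We restate the base model of ABZ.

### 2.1. Model Primitives

**Network and demand.** There are locations $\mathcal N=\{1,\dots,n\}$, a depot $D$, and a fleet of size $S>0$. Requests arise at $i$ at rate $\lambda_i\ge0$. A request goes to $j$ with probability $p_{ij}$ and pays $r_{ij}\ge0$. We assume $p_{ii}>0$. ABZ also assume that $p$ is irreducible; our theorems do not need this, and our examples satisfy it.

Travel from $i$ to $j$ takes time $t_{ij}>0$, and costs $c_{ij}>0$ if the vehicle is empty. Times and costs satisfy the strict triangle inequality on distinct triples in $\mathcal N\cup\{D\}$.

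**Battery.** Let $K\ge2$. As in ABZ, vehicles are launched at full charge, which loses no optimality (their Proposition 7). They reach their first location at level $K-1$.

A vehicle in state $(i,k)$ with $k\ge1$ may take a *road action*: it serves a request or moves empty to some $j\in\mathcal N$. A move to $i$ itself represents idling. Each road action uses one level. A vehicle may return at any level and must return at level $0$. Recharging from level $k$ takes time $\psi_1+\psi_2(K-k)$, where $\psi_1>0$ and $\psi_2\ge0$.

### 2.2. Problem Formulation

Let $f_{ik}$, $w_{ijk}$, and $s_{ik}$ be the rates of service, moves, and returns at level $k\in\{0,\dots,K-1\}$, with $f_{i0}=w_{ij0}=0$. Let $y_j$ be the launch rate to $j$. Dropping the index $k$ denotes the total over levels. The operator chooses nonnegative flows to maximize

$$
\Pi=\sum_{i,j}(f_ip_{ij}r_{ij}-w_{ij}c_{ij})-\sum_j(y_jc_{Dj}+s_jc_{jD}) \tag{1a}
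$$

subject to

$$
f_i\le\lambda_i, \tag{1b}
$$

$$
f_{ik}+\sum_jw_{ijk}+s_{ik}=
\begin{cases}y_i,&k=K-1,\\ \sum_j(f_{j,k+1}p_{ji}+w_{ji,k+1}),&k<K-1,\end{cases} \tag{1c}
$$

$$
\sum_{i,j}(f_ip_{ij}+w_{ij})(t_{ij}+\psi_2)+\sum_jy_j(t_{Dj}+\psi_1+\psi_2)+\sum_js_jt_{jD}\le S. \tag{1d}
$$

We write $V^\star$ for the optimal value. Let $X=\sum_if_i+\sum_{i,j}w_{ij}$ and $Y=\sum_jy_j$. Constraint (1c) implies

$$
\sum_is_i=Y,\qquad \sum_{i,k}(K-k)s_{ik}=X+Y. \tag{2}
$$

Thus (1d) is the fleet constraint of ABZ, with charging time assigned to the tasks that use the charge.

A solution with $Y>0$ defines a random *cycle*. A vehicle is launched to $j$ with probability $y_j/Y$, and it picks actions in proportion to their flows until it returns. Each flow equals $Y$ times the probability that the cycle uses it. We denote the level at return by $\sigma$. If $Y=0$, all flows vanish.

Our bounds use the constants

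$$
\bar c=\max_j(c_{Dj}+c_{jD}),\qquad \bar t=\psi_1+\psi_2+\max_j(t_{Dj}+t_{jD}),
$$

$$
\underline c=\min_{i,j}\bigl(c_{iD}+c_{Dj}-c_{ij}\mathbf 1\{i\ne j\}\bigr)>0,\qquad
\Lambda=\max\{\bar c/\underline c,\ \bar t/\psi_1\}\ge1 .
$$

The ratio $\Lambda$ compares the largest and smallest overhead of a depot visit. Let $\rho$ be the minimum of $1/2$ and the positive entries of $p$.

## 3. Structure of an Optimal Solution

### 3.1. The Height of Optimal RTD

**Definition 1.** A solution has *exact thresholds* if each location $i$ has a level $\kappa_i$ such that $s_{ik}=0$ for $k>\kappa_i$, and $f_{ik}=w_{ijk}=0$ for all $j$ and all $k<\kappa_i$.

At level $\kappa_i$ itself, the flow may split between returning and continuing.

**Theorem 1.** *Consider any instance of (1).*

*(i) Some optimal solution has exact thresholds.*

*(ii) There are constants $C,\eta>0$, depending only on $(n,\rho,\Lambda)$, such that every optimal solution satisfies*

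$$
\sum_i\ \sum_{k>C\ln K}s_{ik}\ \le\ e^{-\eta K}\sum_{i,k}s_{ik}.
$$

*(iii) If $q_i:=\min_jp_{ji}>0$, then every optimal solution has $s_{ik}=0$ for all $k>1+\dfrac{2\ln(\Lambda K)}{q_i}$.*

In particular, the mean level at return is $O(\log K)$. Since the constants do not involve $\lambda$, $r$, or $S$, the same bound covers a saturated peak period and a quiet period with a parked surplus of vehicles.

The intuition for (iii) is as follows. A vehicle that passes up a return from $i$ at level $k$ gets another chance, except with probability exponentially small in $k$. Each further task saves about $1/K$ of a depot visit. The two effects balance when $k$ is of order $\log K$.

This argument fails for general $p$, because optimal routing may never bring the vehicle back to $i$. To prove (ii), we show that the value of charge is convex up to an exponentially small error. We then show that almost every vehicle soon reaches a location where this value is nearly linear, and that such a vehicle never returns above level $C\ln K$.

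### 3.2. Tightness

We use two instances. In both, all travel times equal $1$, and $\psi_1=1$, $\psi_2=0$, $S=100$.

**Instance A.** Let $n=3$, $\lambda=(5,0,1)$, $p_{ij}=1/3$, and $r_{ij}=2$. All costs equal $2$, except $c_{2D}=1$.

**Instance B.** Let $n=4$ and $\lambda=(1,0,1,0)$. Set $p_{11}=p_{12}=p_{33}=p_{34}=1/2$, and let rows $2$ and $4$ of $p$ be uniform. The nonzero fares are $r_{11}=1$, $r_{12}=5$, and $r_{34}=4$. Set $c_{21}=c_{D3}=c_{4D}=4$ and $c_{41}=c_{23}=5$. All other costs equal $7$.

**Proposition 1.** *Consider any optimal solutions as $K\to\infty$.*

*(i) In Instance A, the fraction of returns made above level $2\ln K$ tends to $1$.*

*(ii) In Instance B, for all large $K$, we have $s_{4k}>0$ whenever $29\le k\le K/10$.*

Part (i) shows that the order $\log K$ is attained by typical returns. Part (ii) shows that an individual threshold can be linear in $K$ when $p$ has zero entries. Hence the factor $e^{-\eta K}$ in Theorem 1(ii) cannot be replaced by zero.

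## 4. The Value of Thresholds

An optimal solution may also vary its service and repositioning decisions with SoC. We now measure the loss from giving up that freedom.

**Definition 2.** A solution is *threshold-only* if it has exact thresholds and, at each location $i$, the vectors $(f_{ik},w_{i1k},\dots,w_{ink})$ are multiples of one probability vector that does not depend on $k$.

Let $V^{\mathrm{thr}}$ be the supremum of $\Pi$ over feasible threshold-only solutions. With $t_{\min}=\min_{i,j\in\mathcal N}t_{ij}$ and $r_{\max}=\max_{i,j}r_{ij}$, put

$$
G=\frac{S}{t_{\min}}\Bigl(\bar c+\frac{\bar t\,r_{\max}}{t_{\min}}\Bigr).
$$

**Theorem 2.** *(i) In every instance, $V^\star-V^{\mathrm{thr}}\le G/(K-1)$.*

*(ii) If $p_{ij}\ge q>0$ for all $i,j$, then*

$$
V^\star-V^{\mathrm{thr}}\le\frac{2GL}{(K-1)^2},\qquad L=1+2\lceil1/q\rceil\,\lceil\log_2(nK^2)\rceil .
$$

*Solutions that meet these bounds can be computed from one linear program with $O(n^2)$ variables and $O(K)$ matrix–vector products.*

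The linear program has no SoC index, and it imposes the battery range only on average. We add a few depot visits to its solution and realize the resulting totals exactly by thresholds.

**Proposition 2.** *Let $K\to\infty$.*

*(i) In Instance A, $V^\star-V^{\mathrm{thr}}\ge(1.8-o(1))\ln K/K^2$. Every feasible solution that returns vehicles only at level $0$ loses at least $(6-o(1))/K$.*

*(ii) In Instance B, $\liminf K(V^\star-V^{\mathrm{thr}})>0$.*

Both rates in Theorem 2 are therefore tight. The charge-oblivious benchmark of ABZ returns vehicles only at level $0$. In Instance A, thresholds alone thus close a fraction $1-O(\log K/K)$ of the gap between that benchmark and the optimum.

Our guarantees are additive and use one threshold per location. They do not cover the particular common-threshold heuristics that ABZ tune numerically.

## 5. Extension: Destination-Dependent Fulfillment

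ABZ also consider an operator who selects requests by destination. In that variant, $f_{ik}p_{ij}$ is replaced by a variable $f_{ijk}$ with $\sum_kf_{ijk}\le\lambda_ip_{ij}$.

**Proposition 3.** *Under destination-dependent fulfillment, every optimal solution has $s_{ik}=0$ for all $i$ and all $k\ge n$.*

The operator can now plan each route to its end, so the reserve no longer grows with $K$.

## 6. Conclusion

In the base model of ABZ, all but an exponentially small share of optimal returns occurs within $O(\log K)$ levels of an empty battery. When all destination probabilities are positive, using SoC for anything beyond RTD thresholds is worth $O(\log K/K^2)$. Both orders are best possible.

These results describe the dependence on $K$ for a fixed network. The constant $C$ in our proof is exponential in $n$, and the bounds are not informative at the calibration of ABZ, where $n=64$ and $K=24$. Better dependence on the network remains open, as do nonlinear charging times and nonstationary demand.

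## Appendix A. Proofs

### A.1. Dual Formulation

Fix an optimal solution with $Y>0$. Let $\mu_i\ge0$ and $\nu\ge0$ be optimal multipliers of (1b) and (1d). For a road action $a$ at $i$, let $P_a$ be the distribution of the next location, and define its reward

$$
u_a=\begin{cases}\sum_jp_{ij}\bigl(r_{ij}-\nu(t_{ij}+\psi_2)\bigr)-\mu_i&\text{for service},\\ u_{ij}:=-c_{ij}-\nu(t_{ij}+\psi_2)&\text{for a move to }j.\end{cases}
$$

A return from $i$ earns $A_i=-c_{iD}-\nu t_{iD}$. A launch to $j$ costs $B_j=c_{Dj}+\nu(t_{Dj}+\psi_1+\psi_2)$. Define, for all $k\ge0$ including $k\ge K$,

$$
h_i(0)=A_i,\qquad h_i(k)=\max\Bigl\{A_i,\ \max_{a\text{ at }i}\bigl(u_a+P_ah(k-1)\bigr)\Bigr\}.
$$

Up to a term affine in $k$, this is the dual recursion of ABZ. An action is *greedy* at $(i,k)$ if it attains the maximum. The *gap* of a road action is $\delta_a(k)=h_i(k)-u_a-P_ah(k-1)\ge0$, and the gap of returning is $h_i(k)-A_i$. We write $\delta_i$ for the gap of service at $i$.

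For $k\ge1$, let

$$
\Delta_i(k)=h_i(k)-h_i(k-1),\qquad \Gamma_i(k)=\Delta_i(k+1)-\Delta_i(k),\qquad M(k)=\max_i\Delta_i(k).
$$

For a road action $a$ at $i$ and $k\ge1$,

$$
\delta_a(k+1)-\delta_a(k)=\Delta_i(k+1)-P_a\Delta(k). \tag{3}
$$

Finally, put $F=\bar c+\nu\bar t$ and $\gamma=\underline c+\nu\psi_1$. The definitions and the triangle inequality give

$$
B_i-A_i\le F\le\Lambda\gamma,\qquad u_{ij}\mathbf 1\{i\ne j\}+B_j-A_i\ge\gamma>0 . \tag{4}
$$

### A.2. Auxiliary Results

Part (a), the monotonicity of $h$, and the shortcut argument in (c) follow the reasoning of ABZ.

**Lemma 1.** *Let $\theta=1/(4n\Lambda)$.*

*(a) We have $h_j(K-1)\le B_j$, with equality if $y_j>0$. The optimal solution uses only greedy actions.*

*(b) We have $\Delta\ge0$. The sequence $M$ is nonincreasing, with $M(1)\le F$ and $M(k)\le nF/k$ for $k<K$. If returning is greedy at $(i,k)$, then $\Delta_i(l)=0$ for $1\le l\le k$.*

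*(c) If a move to $j$ is greedy at $(i,k)$, then $j\ne i$, $k\ge2$, and service is greedy at $(j,k-1)$.*

*(d) For every $i$, we have $h_i(K)\ge A_i+\gamma$, and $h_i(k)\ge A_i+\gamma/2$ for $k\ge(1-\theta)K$.*

*Proof.* (a) By duality, the solution maximizes the Lagrangian over the cone of nonnegative flows satisfying (1c). On this cone, the Lagrangian without its constant term equals $\sum_jy_j(h_j(K-1)-B_j)$ minus the sum of all flows times their gaps. A finite maximum over a cone is zero. Launching to $j$ and acting greedily therefore shows that $h_j(K-1)\le B_j$. All terms are then nonpositive, so each vanishes at the optimum.

(b) The recursion is monotone and $h(1)\ge h(0)$, so $\Delta\ge0$. This also gives the last claim. If a road action $a$ is greedy at $(i,k+1)$, then (3) gives

$$
\Delta_i(k+1)\le P_a\Delta(k). \tag{5}
$$

Otherwise $\Delta_i(k+1)=0$. Hence $M$ is nonincreasing. By (a) and (4), $\sum_{l=1}^{K-1}\Delta_i(l)\le F$ for each $i$, which yields both bounds on $M$.

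(c) Idling is never greedy, because $u_{ii}<0$ and $\Delta\ge0$. Returning cannot be greedy at $(j,k-1)$, because $u_{ij}+A_j<A_i$. In particular, $k\ge2$. Suppose a move to $j'\ne j$ is greedy there, so that $h_i(k)=u_{ij}+u_{jj'}+h_{j'}(k-2)$. If $j'=i$, this contradicts $\Delta\ge0$. If $j'\ne i$, the right side is less than $u_{ij'}+h_{j'}(k-1)\le h_i(k)$. Only service remains.

(d) Choose $j$ with $y_j>0$. Then $h_i(K)\ge u_{ij}\mathbf 1\{i\ne j\}+B_j\ge A_i+\gamma$. For $(1-\theta)K\le k<K$, part (b) gives

$$
h_i(K)-h_i(k)\le(K-k)\frac{nF}{k}\le\frac{n\Lambda\gamma\theta}{1-\theta}\le\frac\gamma3.\qquad\blacksquare
$$

Suppose that $\Gamma_i(l)\ge-\varepsilon$ for all $i$ and all $l\ge m$, where $m\ge1$. Put $e_i(l)=\Gamma_i(l)+\varepsilon$. Differencing (3) shows that, for a road action $a$ at $i$ and $l\ge m+1$,

$$
\delta_a(l+1)+\delta_a(l-1)+P_ae(l-1)=e_i(l)+2\delta_a(l). \tag{6}
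$$

Every term in (6) is nonnegative. In particular, the second difference of $\delta_a$ at $l$ is at most $e_i(l)$. The same bound holds for the gap of returning.

**Lemma 2 (Approximate convexity).** *For all $i$ and $k\ge1$,*

$$
\Gamma_i(k)\ge-F\,(1-\rho^{2n+1})^{\lfloor(k-1)/(2n+1)\rfloor}.
$$

*Proof.* Lemma 1(b) gives $\Gamma\ge-F$. Suppose $\Gamma\ge-\varepsilon$ at all levels $l\ge m$, where $\varepsilon>0$. By induction, it suffices to show that $e_i(k)>\rho^{2n+1}\varepsilon$ for all $i$ and $k\ge m+2n+1$.

Put $b_\tau=\rho^{2n+1-\tau}\varepsilon$, and assume instead that $e_{i_0}(k)\le b_0$ for some $i_0$ and some such $k$. For $0\le\tau\le2n+1$, let

$$
U_\tau=\{i:\ e_i(k-\tau)+2\delta_i(k-\tau)\le b_\tau\}.
$$

For $\tau\le2n$ and $l=k-\tau$, we record two facts.

*(F1) If $i\in U_\tau$, then $i\in U_{\tau+1}$, and $e_j(l-1)\le b_{\tau+1}$ whenever $p_{ij}>0$.* Indeed, (6) gives $\delta_i(l-1)+\sum_jp_{ij}e_j(l-1)\le b_\tau$. Both claims follow, since $\rho\le1/2$ and every positive entry of $p$, including $p_{ii}$, is at least $\rho$.

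*(F2) If $e_j(l)\le b_\tau$, then either $j\in U_\tau$, or some $j'\in U_{\tau+1}$ satisfies $\Delta_j(l+1)\ge\Delta_{j'}(l)$.* Indeed, $b_\tau<\varepsilon$ gives $\Gamma_j(l)<0$. Thus $\Delta_j(l)>0$, and returning is not greedy at $(j,l)$. If service is greedy, then $j\in U_\tau$. Otherwise a move to some $j'$ is greedy. Then (6) gives $e_{j'}(l-1)\le b_\tau$, Lemma 1(c) gives $j'\in U_{\tau+1}$, and (3) gives the inequality.

By these facts, $U_1\subseteq U_3\subseteq\dots\subseteq U_{2n+1}$ are $n+1$ nonempty subsets of $\mathcal N$. Hence $U_\tau=U_{\tau+1}=U_{\tau+2}=:U$ for some $\tau\le2n-1$. Let $l=k-\tau$, and let $i$ attain $g=\min_{j\in U}\Delta_j(l+1)$.

Each $j\in U$ has $e_j(l)\le b_\tau$ and $e_j(l-1)\le b_{\tau+1}<\varepsilon$. Therefore

$$
\Delta_j(l-1)\ge\Delta_j(l)\ge g+\varepsilon-b_\tau\qquad(j\in U).
$$

Now let $j$ be any location with $p_{ij}>0$. By (F1), and by (F2) at $\tau+1$, either $j\in U$ or $\Delta_j(l)\ge\Delta_{j'}(l-1)$ for some $j'\in U$. In both cases $\Delta_j(l)\ge g+\varepsilon-b_\tau$. Equation (3) now gives

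$$
g=\Delta_i(l+1)\ge\sum_jp_{ij}\Delta_j(l)-\delta_i(l)\ge g+\varepsilon-2b_\tau .
$$

This is impossible, because $b_\tau\le\rho^2\varepsilon\le\varepsilon/4$. $\blacksquare$

### A.3. Proof of Theorem 1

**Part (i).** The set of optimal solutions is compact. Choose one that maximizes $\sum_{i,k}k\,(f_{ik}+\sum_jw_{ijk})$. Suppose that $s_{ik'}>0$ and that road actions carry flow at $(i,k)$, where $k<k'$.

Take a small mass $\alpha$ of the vehicles that continue from $(i,k)$, and let it follow the proportions of the solution until it returns. This defines a subflow. Delete the subflow and add $\alpha$ to $s_{ik}$. Then subtract $\alpha$ from $s_{ik'}$ and insert the same subflow $k'-k$ levels higher.

Constraint (1c) still holds and all totals are unchanged, so the new solution is optimal. The maximized sum has increased, which is a contradiction. We can therefore take $\kappa_i$ to be the highest level with $s_{ik}>0$, or $0$ if there is none.

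Parts (ii) and (iii) are trivial if $Y=0$, so we assume $Y>0$.

**Part (ii).** Set

$$
Q=K^2/\rho,\qquad \omega=\gamma Q^{-n},\qquad \varepsilon=\omega/(2K),\qquad H=\lfloor\theta K/(n+1)\rfloor .
$$

Let $m\ge1$ be the first level at which the bound in Lemma 2 is at least $-\varepsilon$, and let $e=\Gamma+\varepsilon$. Let $R$ be the least positive integer with $F\,(n/(n+1))^R\le\omega/2$.

Since $F\le\Lambda\gamma$, both $m$ and $R$ are at most $C_0\ln K$, where $C_0$ depends only on $(n,\rho,\Lambda)$. Hence there is $K_0(n,\rho,\Lambda)$ such that $m<(1-\theta)K$ and $nR\le H\rho^n/2$ for $K\ge K_0$. For these $K$ we prove

$$
\mathbb P(\sigma>m)\le\exp(-H\rho^n/8). \tag{7}
$$

This gives the claim with $\eta=\theta\rho^n/(16(n+1))$. To cover smaller $K$, choose $C\ge C_0$ with $C\ln2\ge K_0$.

Call location $i$ *$(\alpha,b)$-flat* if $e_i(l)\le\alpha$ for $m\le l\le b$.

*Step 1: Let $(1-\theta)K+n\le b\le K-1$. If the cycle visits an $(\omega,b)$-flat location at a level at most $b$, then $\sigma\le m$.*

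First let $i$ be $(\alpha,b')$-flat with $b'\le K-1$, and consider an action that is greedy at $(i,k)$, where $m<k\le b'$. Its gap $\delta$ is nonnegative, vanishes at $k$, and has second differences at most $\alpha$ on $[m+1,b']$. Thus $\delta(k\pm1)\le\alpha$. Summing second differences gives $\delta(k\pm\tau)\le\alpha\tau(\tau+1)/2$ on that interval. In particular,

$$
\alpha+2\delta(l)\le\alpha K^2\qquad(m+1\le l\le b').
$$

If the action is a road action, (6) shows that every possible next location is $(\alpha Q,b'-1)$-flat. If it is a return, then $h_i(b')-A_i\le\alpha K^2/2\le\alpha Q/4$.

Now suppose $\sigma>m$. Starting from the given visit, list the distinct locations of the cycle as $i_0,i_1,\dots$ in order of first appearance. From that visit on, $i_\tau$ is occupied only at levels at most $b-\tau$. Each new location is first entered from an earlier one, so by induction $i_\tau$ is $(\omega Q^\tau,b-\tau)$-flat.

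The vehicle returns from some $i_\tau$ with $\tau\le n-1$. Hence $h_{i_\tau}(b-\tau)-A_{i_\tau}\le\omega Q^n/4=\gamma/4$. This contradicts Lemma 1(d).

*Step 2: Progress toward flatness.* For $m\le l\le K$, define

$$
d_j(l)=\sum_{l'=m}^{l-1}e_j(l')-\varepsilon K\ \le\ \Delta_j(l)-\Delta_j(m)\ \le\ F .
$$

Each $d_j$ is nondecreasing. Fix a deterministic rule that selects a greedy action in every state, and let $(1-\theta)K+n\le k\le K-1$. We claim that from any state $(i,k)$, with probability at least $\rho^n$, the vehicle visits at one of the levels $k,\dots,k-n+1$ a location $j$ with

$$
d_j(k-n)\le\frac n{n+1}\,d_j(k+1). \tag{8}
$$

By Lemma 1(d), no return occurs at these levels. Let $\mathcal V_\tau$ be the set of locations reachable in at most $\tau$ steps. For some $\tau\le n-1$ we have $\mathcal V_{\tau+1}=\mathcal V_\tau=:\mathcal V$. Each $j\in\mathcal V$ is reached at some level $k_j\in[k-\tau,k]$ with probability at least $\rho^n$.

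Let $a_j$ be the selected action at $(j,k_j)$. It leads only into $\mathcal V$, so the rows $P_{a_j}$ form a stochastic matrix on $\mathcal V$. Let $\phi$ be a stationary distribution of this matrix. For every $l\ge1$,

$$
\sum_j\phi_j\delta_{a_j}(l)=\sum_j\phi_j\bigl(\Delta_j(l)-u_{a_j}\bigr).
$$

Subtract this identity at $l=m$ from the one at $l=k-n$. Since gaps are nonnegative,

$$
\sum_j\phi_jd_j(k-n)\le\sum_j\phi_j\delta_{a_j}(k-n). \tag{9}
$$

Next, $\delta_{a_j}(k_j)=0\le\delta_{a_j}(k_j+1)$. Summing second differences gives, for $k-n<l\le k_j$,

$$
\delta_{a_j}(l-1)-\delta_{a_j}(l)\le\sum_{l'=l}^{k_j}e_j(l')\le d_j(k+1)-d_j(k-n).
$$

Hence $\delta_{a_j}(k-n)\le n\,(d_j(k+1)-d_j(k-n))$. Substituting this into (9) shows that some $j\in\mathcal V$ satisfies (8).

*Step 3: Proof of (7).* A cycle visits each state at most once. We may therefore draw its action at every state in advance, using any greedy action at states without flow. Conditional on these draws, the vehicle follows a deterministic greedy rule.

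Apply Step 2 in the $H$ windows that start at the levels $k^{(v)}=K-1-v(n+1)$, for $0\le v<H$. Note that $k^{(v)}-n=k^{(v+1)}+1\ge(1-\theta)K$. Call a window successful if the event in Step 2 occurs. Given the past, each window succeeds with probability at least $\rho^n$. By the Chernoff bound, more than $H\rho^n/2\ge nR$ windows succeed, except with probability at most $\exp(-H\rho^n/8)$.

In that case, some location $j$ is visited and satisfies (8) in at least $R+1$ windows. Let $v$ be the last of them. The earlier $R$ windows and the monotonicity of $d_j$ give

$$
d_j(k^{(v)}+1)\le F\,(n/(n+1))^R\le\omega/2 .
$$

Since $\varepsilon K=\omega/2$, location $j$ is $(\omega,k^{(v)})$-flat. Step 1 gives $\sigma\le m$, which proves (7).

**Part (iii).** Suppose $s_{ik}>0$. By Lemma 1(a) and (b), $\Delta_i(l)=0$ for $1\le l\le k$. If service is greedy at $(j,l)$ with $2\le l\le k+1$, then (5) gives $\Delta_j(l)\le(1-q_i)M(l-1)$.

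By Lemma 1(c), a greedy move is followed by greedy service. A greedy return gives $\Delta_j(l)=0$. Hence $M(l)\le(1-q_i)M(l-2)$ for $3\le l\le k+1$. Since $h_i(k)=A_i$, Lemma 1(d) yields

$$
\gamma\le h_i(K)-h_i(k)\le KM(k+1)\le K\Lambda\gamma\,e^{-q_i\lfloor k/2\rfloor}.
$$

Therefore $k\le1+2\ln(\Lambda K)/q_i$. $\blacksquare$

### A.4. Proof of Theorem 2

Consider the linear program in the nonnegative totals $(f_i,w_{ij},y_j,s_i)$ that maximizes (1a) subject to (1b), (1d), $X\le(K-1)Y$, and

$$
f_i+\sum_jw_{ij}+s_i=y_i+\sum_j(f_jp_{ji}+w_{ji}). \tag{10}
$$

By (2), its value $\bar V$ is at least $V^\star\ge0$. Fix an optimal solution. If $X=0$, the zero flow proves the theorem, so assume $X>0$.

In this solution no location both receives and sends moves. Otherwise we could delete idling, cancel two opposite moves, or replace two consecutive moves by a direct one. Each change preserves (10) and lowers the cost, the fleet time, and $X$.

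Let $x_i=f_i+\sum_jw_{ij}$. Define $P_{ij}=(f_ip_{ij}+w_{ij})/x_i$ if $x_i>0$, and $P_{ij}=p_{ij}$ otherwise. With row vectors, (10) reads $x+s=y+xP$. The next lemma is the barrier construction credited in Section 1.2.

**Lemma 3.** *Let $z\ge0$ be a vector. Define $v_0=x$ and $v_{\tau+1}=(v_\tau P-s-z)^+$. Then $v_\tau$ is nonincreasing in $\tau$. If $v_{K-1}=0$, some threshold-only flow satisfies (1c) and has totals $(f,w,y+z,s+z)$.*

*Proof.* We have $v_1=(x-y-z)^+\le v_0$, and the recursion is monotone. This proves the first claim.

Launch $y+z$. For $0\le\tau\le K-1$, assign road flow $v_\tau-v_{\tau+1}$ to level $K-1-\tau$. At location $i$, split it in the proportions $f_i/x_i$ and $w_{ij}/x_i$. The road flow at level $0$ is zero, and the total is $x$.

Over the levels $K-1,\dots,K-1-\tau$, the arrivals sum to $y+z+(x-v_\tau)P=x+s+z-v_\tau P$. The road flow sums to $x-v_{\tau+1}$. Constraint (1c) therefore requires cumulative returns equal to $(s+z-v_\tau P)^+$.

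This vector is nonnegative and nondecreasing in $\tau$, and it ends at $s+z$. It thus defines valid return flows. Once its $i$th coordinate is positive, $v_{\tau+1}(i)=0$, so location $i$ has no road flow at lower levels. $\blacksquare$

Write $|\cdot|$ for the sum of coordinates, and let $Z=|z|$. The flow in Lemma 3 has profit at least $\bar V-\bar cZ$ and fleet time at most $S+\bar tZ$. Scaling it by $S/(S+\bar tZ)$ makes it feasible. Since $X\le S/t_{\min}$ and $\bar V\le r_{\max}X$,

$$
V^\star-V^{\mathrm{thr}}\le Z\,(\bar c+\bar t\,\bar V/S)\le GZ/X . \tag{11}
$$

It remains to choose $z$ so that $v_{K-1}=0$.

**Part (i).** Take $z=x/(K-1)$. If $v_\tau\le\alpha x$ with $0\le\alpha\le1$, then $xP\le x+s$ gives $v_{\tau+1}\le(\alpha-1/(K-1))^+x$. Hence $v_{K-1}=0$, and (11) proves the claim.

**Part (ii).** If $L>(K-1)/2$, the claim follows from (i). Otherwise put

$$
T=K-1-L,\qquad Z=\frac XT-\frac X{K-1},\qquad z_i=\frac Zn .
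$$

Then $X/K^2\le Z\le2XL/(K-1)^2$ and $Y+Z\ge X/T$.

If all coordinates of $v_T$ were positive, no truncation would have occurred up to step $T$. This would give $|v_T|=X-T(Y+Z)\le0$, a contradiction. Hence some location $i_0$ has $v_\tau(i_0)=0$ for all $\tau\ge T$. For these $\tau$ we have $v_{\tau+1}\le v_\tau\tilde P$, where $\tilde P$ is $P$ with column $i_0$ set to zero.

A location that receives moves sends none, so its row of $P$ is a row of $p$. From any location, the chain $P$ therefore enters $i_0$ within two steps with probability at least $q$. It follows that $|v_{\tau+2}|\le(1-q)|v_\tau|$ for $\tau\ge T$.

Since $(1-q)^{\lceil1/q\rceil}\le1/2$, we obtain $|v_{K-2}|\le X/(nK^2)\le Z/n$. Thus $v_{K-2}P\le z$ and $v_{K-1}=0$. Inequality (11) completes the proof. $\blacksquare$

### A.5. Proofs of Propositions 1 and 2

A *leg* is a launch, a move, or a return. In each instance we give the legs nonnegative weights and let $\chi$ be the total weight of a cycle. Let $I$ and $O$ be the leg flows into and out of location $1$. The zero solution has profit $0$ and can be ignored. Constraint (1d) reads $X+3Y\le100$.

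#### A.5.1. Instance A

Give the leg $i\to j$ the weight $c_{ij}+2\cdot\mathbf 1\{i=1\}-2\cdot\mathbf 1\{j=1\}$. The legs $D\to1$, $2\to1$, and $3\to1$ have weight $0$. The leg $2\to D$ has weight $1$. All other legs have weight between $2$ and $4$.

Balance at location $1$ gives $I-O=(2f_1-f_3)/3$. Hence

$$
6-\Pi=\tfrac23(5-f_1)+\tfrac83(1-f_3)+Y\,\mathbb E\chi . \tag{12}
$$

*Step 1: A bound for all solutions.* Let $\beta$ be the probability that the cycle does not end with a served trip into $2$ followed by the return. Such cycles have $\chi\ge2$, and all cycles have $\chi\ge1$.

Let $\zeta=6-f_1-f_3\ge0$. By (2),

$$
Y(K-\mathbb E\sigma)=X+Y\ge f_1+f_3+I\ge9-2\zeta .
$$

Put $\Theta=(1+\beta+\mathbb E\sigma/K)/K\le3/K$. Then $Y\,\mathbb E\chi\ge Y(1+\beta)\ge(X+Y)\Theta$. For $K\ge9$, (12) gives

$$
6-\Pi\ \ge\ \tfrac23\zeta+(9-2\zeta)\Theta\ \ge\ \frac9K\Bigl(1+\beta+\frac{\mathbb E\sigma}K\Bigr). \tag{13}
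$$

*Step 2: A good solution.* Let $m=\lceil2.5\ln K\rceil$, and launch to $1$. Above level $m$, serve at $1$ and move from $2$ to $1$. At $3$, serve with probability $\alpha$ and otherwise move to $1$. At levels $1,\dots,m$, return from $2$ and serve at $1$ and $3$.

As $K\to\infty$, the ratio $f_3/(f_1+f_3)$ tends to $0$ for $\alpha=0$ and to $1/3$ for $\alpha=1$. For large $K$, continuity gives an $\alpha$ for which it equals $1/6$. Scale the flow so that $f_1=5$ and $f_3=1$.

Then $X+Y=9+s_1\le9+Y$ and $\sigma\le m$, so $Y\le9/(K-m-1)$. In particular, (1d) holds. The vehicle returns from a location other than $2$ with probability at most $(2/3)^m\le1/K$, so $\mathbb E\chi\le1+3/K$. By (12),

$$
6-V^\star\le\frac9K\Bigl(1+(2.5+o(1))\frac{\ln K}K\Bigr). \tag{14}
$$

*Step 3: Proof of Proposition 1(i).* For any $m\le K-2$, the event $\sigma\le m$ says that the vehicle takes a road action at level $m+1$. From then on it serves at most $m+1$ trips, each of which avoids $2$ with conditional probability $2/3$. Therefore

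$$
\beta\ge(2/3)^{m+1}\,\mathbb P(\sigma\le m). \tag{15}
$$

For an optimal solution, (13) and (14) give $\beta=O(\ln K/K)$. Take $m=\lfloor2\ln K\rfloor$. Since $2\ln(3/2)<1$, (15) yields $\mathbb P(\sigma\le m)\to0$.

*Step 4: Proof of Proposition 2(i).* If $\sigma=0$ always, then (15) gives $\beta\ge2/3$, and (13) gives $6-\Pi\ge15/K$. Comparing with (14) proves the second claim.

For the first claim, it suffices to consider threshold-only solutions with $6-\Pi\le10/K$. By (12) and flow balance, $(f_1,f_3,w_{21},w_{31})\to(5,1,2,1)$, and all other move flows tend to zero. The SoC-independent transition matrix of continuing vehicles thus tends to

$$
\begin{pmatrix}1/3&1/3&1/3\\1&0&0\\2/3&1/6&1/6\end{pmatrix}.
$$

Its submatrix on $\{1,3\}$ maps the column vector $(5,6)$ to $(11/3,13/3)$, which exceeds $0.7\cdot(5,6)$ in both coordinates. For large $K$, the chain started in $\{1,3\}$ therefore stays there for $m$ steps with probability at least $\frac56\,0.7^m$. Moreover, a step from any location enters $\{1,3\}$ with probability at least $1/2$.

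The cycle is this chain stopped by the thresholds. If the chain avoids $2$ at levels $m,\dots,0$, a vehicle with $\sigma\le m$ does not return from $2$. Hence $\beta\ge\frac5{12}\,0.7^m\,\mathbb P(\sigma\le m)$.

Take $m=\lfloor2.7\ln K\rfloor$, so that $0.7^m\ge K^{-0.97}$. For large $K$ we get $\beta\ge(m/K)\,\mathbb P(\sigma\le m)$, and thus $\beta+\mathbb E\sigma/K\ge m/K$. Inequalities (13) and (14) now give $V^\star-\Pi\ge(1.8-o(1))\ln K/K^2$. $\blacksquare$

#### A.5.2. Instance B

Give the leg $i\to j$ the weight $c_{ij}-4\cdot\mathbf 1\{i\in\{2,4\}\}+4\cdot\mathbf 1\{j\in\{2,4\}\}$. All weights are integers:

- The legs $2\to1$ and $4\to D$ have weight $0$.
- The legs $4\to1$ and $2\to3$ have weight $1$.
- The launch to $3$ has weight $4$, and other launches have weight at least $7$.
- All remaining legs have weight at least $3$.

Balance at locations $2$ and $4$ gives $\Pi=f_1-Y\,\mathbb E\chi$.

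*Step 1: The optimal value.* Served trips never cross between $\{1,2\}$ and $\{3,4\}$. A cycle that visits $1$ therefore has $\chi\ge6$. Equality holds only if its legs are, in order, $D\to3$, $4\to1$, any number of $2\to1$, then $2\to3$ and $4\to D$. Call such a cycle *ideal*.

Let $N\le K$ count the trips from $1$ and the legs into $1$ in a cycle. Put $\xi=\chi-6N/K\ge0$. Balance at $1$ gives $Y\,\mathbb EN=f_1+I=\frac32f_1+O$. Hence

$$
1-\Pi\ge\frac9K+(1-f_1)\Bigl(1-\frac9K\Bigr)+Y\,\mathbb E\xi . \tag{16}
$$

Consider the policy that launches to $3$ and serves at $1$ and $3$ at all positive levels. Above level $\lceil\sqrt K\rceil$, it moves from $2$ and $4$ to $1$. At the remaining positive levels, it moves from $2$ to $3$ and returns from $4$.

Its cycles have $\chi\le13$, and with probability $1-o(1)$ they are ideal with $N=K-o(K)$. Scaling to $f_1=1$ gives $Y=(3/2+o(1))/K$ and $f_3=O(1/K)$, so the flow is feasible for large $K$. Together with (16), this shows that

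$$
1-V^\star=(9+o(1))/K .
$$

Now take any sequence of solutions with $V^\star-\Pi=o(1/K)$. By (16), $f_1\to1$ and $Y\,\mathbb E\xi=o(1/K)$. Since $Y\ge3f_1/(2K)$, we obtain $\mathbb E\xi\to0$. A cycle with $\xi<1$ is ideal and has $N>5K/6$, so these two properties hold with probability $1-o(1)$.

*Step 2: Proof of Proposition 1(ii).* Fix an optimal solution for large $K$. Every leg into $3$ has weight at least $1$, so $f_3\le2Y\,\mathbb E\chi=O(1/K)$ and $\mu_3=0$. Revenue is at most $5$ and each leg costs at least $4$, so (1d) is slack and $\nu=0$. Strong duality then gives $\mu_1=V^\star$, and hence $0\le1-\mu_1<10/K$.

Here $F=14$, so Lemma 1(b) gives $M(k-1)\le56/(k-1)<2$ for $30\le k<K$. All costs are at most $7$. The value of service at $(3,k)$ is therefore at least

$$
2-7+h_j(k-2)>-7+h_j(k-1)\qquad\text{for every }j.
$$

It is also at least $2-7>A_3$. Thus service is the only greedy action at these states. By Step 1, some flow is launched to $3$, so $(4,k)$ has positive inflow for $29\le k\le K-2$.

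Suppose that road actions carry flow at $(4,k)$ with $k\le K/10$. Since $\lambda_4=0$, these actions are moves, and each has weight at least $1$. By Lemma 1(a), the expected reward of such a vehicle from $(4,k)$ through its return equals $h_4(k)$.

By the definition of the weights, this reward is the expectation of

$$
-4+(1-\mu_1)\cdot(\text{remaining trips from }1)-(\text{remaining weight}).
$$

This quantity is less than $-4=A_4$, which contradicts $h_4(k)\ge A_4$. All inflow at $(4,k)$ therefore returns.

*Step 3: Proof of Proposition 2(ii).* Suppose that threshold-only solutions satisfy $V^\star-\Pi=o(1/K)$ along a subsequence. Let $J$ count the moves $2\to3$ made above level $K/2$ in a cycle. Then $\xi\ge J/2$, as the following cases show:

- If $N=0$, then $\xi=\chi\ge J$.
- If $N>0$ and the cycle is not ideal, then $\chi\ge\max\{7,J+5\}$, so $\xi\ge\max\{1,J-1\}$.
- If the cycle is ideal, then $J\le1$. If $J=1$, then $N\le K/2$ and $\xi\ge3$.

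Hence $\mathbb EJ\to0$.

On the other hand, an ideal cycle makes the move $2\to3$ once, and every cycle has fewer than $K$ road actions. The SoC-independent probability of this move at location $2$ is thus at least $(1-o(1))/K$.

In an ideal cycle, every leg into $1$ is followed by a trip from $1$. If $N>5K/6$, the cycle therefore serves at least $K/6-1$ trips from $1$ above level $K/2+1$. The expected number of such trips over all cycles is at least $(1-o(1))K/6$. Half of them end at $2$ in expectation, and at most one per cycle is followed by a return.

The expected number of road actions at $2$ above level $K/2$ is thus at least $(1-o(1))K/12$. It follows that $\mathbb EJ\ge1/12-o(1)$, a contradiction. $\blacksquare$

### A.6. Proof of Proposition 3

Define the dual quantities as in Section A.1, with one service action for each pair $(i,j)$. All road actions are now deterministic. Lemma 1(a) and (4) hold with the same proofs. In particular, every walk from $j$ to $i$ with at most $K-1$ road actions has reward at most $B_j-A_i$.

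Suppose $s_{ik}>0$ with $k\ge n$. Tracing the flow backward gives a walk of $K-1-k$ greedy actions from some launch location $j$ to $i$. Its reward is exactly $B_j-A_i$.

If the walk repeats a location, it contains a closed subwalk of at most $n$ actions. Deleting this subwalk or traversing it twice gives a walk with at most $K-1$ actions, so its reward must be zero. Deleting such subwalks repeatedly leaves a walk of at most $n-1$ actions with reward $B_j-A_i$.

Now follow the original walk, move from $i$ to $j$ if $i\ne j$, and follow the short walk. This takes at most $K-1-k+n\le K-1$ actions. By (4), its reward is

$$
2(B_j-A_i)+u_{ij}\mathbf 1\{i\ne j\}\ge B_j-A_i+\gamma ,
$$

a contradiction. $\blacksquare$
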